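# Schema-Guided Query Induction with Cyclic References

Claude

*Autonomous unpublished manuscript*

**XML with references.** An XML document is a tree, but its text values can link it to itself and to other documents. The schema declares which values are identifiers and which are references. Queries follow these links, often recursively, and the links may form cycles.

**Wrapper induction.** Learners for node-selecting queries work on finite trees. They infer tree automata [Carme et al., 2007] or tree patterns [Staworko & Wieczorek, 2012]. Champavère [2010] and Niehren et al. [2013] replace irrelevant subtrees by schema states, and learn the queries that are *stable* under this pruning. Interactive learners exist for finite trees [Sakakibara, 1990; Drewes & Högberg, 2007], including trees with names [Frank et al., 2025].

Unfolding cyclic references produces infinite trees, for which much less is known. On infinite words, Maler & Pnueli [1995] learn the regular languages of the Borel class $\Delta^0_2$ in polynomial time. On infinite trees, the only polynomial result we know in the same model is that of Angluin et al. [2019]. It covers the languages that require every branch to lie in such a word language. This excludes even the condition that some branch reaches a given label.

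**Motivations.** Champavère [2010] leaves the use of schema-typed text values open. References raise two obstacles. First, a deterministic bottom-up automaton can have many runs on cyclic data, so it no longer determines a query. Second, a learner that makes an error must find out whether it lacks a state or has chosen the wrong run.

**Contributions.** We call a query *eventually stable* if its answer can be read off all sufficiently deep prunings. These queries form the class $\Delta^0_2$. They include monadic Datalog with recursion through references, and are closed under Boolean operations. Let $n$ be the Myhill–Nerode index of the query.

- **Representation (Theorem 6).** An eventually stable query is determined by its $n$-state automaton and a list of fewer than $n^2$ preferences between states. It can be answered on a graph $G$ in time $O(n^2|G|)$.
- **Learnability (Theorem 8).** Every eventually stable regular query is exactly learnable in polynomial time from membership and equivalence questions. In particular, this holds for all regular $\Delta^0_2$ languages of infinite trees.
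- **Limits (Proposition 11).** Both theorems fail for the next Borel classes, $\Sigma^0_2$ and $\Pi^0_2$, already for $n=2$.

Theorem 6 is a tree counterpart of the theorem of Staiger [1983] that finite-state $\Delta^0_2$ word languages are regular. On words, our $n$ counts classes of suffixes. Maler & Pnueli and Angluin et al. use automata that read prefixes, so our theorem does not subsume their bounds.

Several tools are borrowed. The table of tests is that of Angluin [1987]. Lemmas 5 and 7 are forms of the alternation argument and of one identity of Bojańczyk & Place [2012] and Bojańczyk et al. [2019]. Demoting faulty rules comes from decision-list learning [Helmbold et al., 1990]. Minimizing the image of a context comes from tame congruence theory [Hobby & McKenzie, 1988]. The main new steps are Theorem 6 and Lemma 9, which turns conflicting preferences into a new state in polynomial time.

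**Outline.** Sections 1–3 introduce queries, automata and pruning. Section 4 treats stability and Section 5 learnability.

## 1. References, Schemas and Queries

Suppose that geographical documents record borders by references:

```xml
<region id="npdc">
  <population/> <border ref="picardie"/>
</region>
<region id="picardie">
  <border ref="npdc"/>
</region>
```

A typical query selects the regions from which a chain of borders leads to a region with a population entry.

Consider a collection of documents in which each reference points to a node, in the same document or another one. The *view* of a node $x$ is its document with $x$ marked, with the view of the target attached below each reference. Text values are then dropped.

We study queries for which the selection of $x$ depends only on its view. They may move in any direction inside a document and follow references forwards. They cannot follow references backwards or test whether two references have the same target.

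**Definition.** A *schema* $D$ consists of finitely many sorts and finitely many symbols $f:s_1\times\dots\times s_k\to s$ with $k\le2$. Some unary symbols are designated as *references*.

- A *tree* is a finite or infinite well-sorted term in which every infinite branch contains infinitely many references.
- A *graph* is a finite well-sorted term graph in which every cycle contains a reference. A node $v$ unfolds to a tree $t_v$.
- A *query* is a set $Q$ of trees, with indicator $Q(t)$. It is *regular* if it is definable in monadic second-order logic (MSO).

To obtain $D$ from an XML schema, take a deterministic stepwise automaton for the valid documents with one marked node. Its states are the sorts and its rules are the symbols. A rule for a reference leaf gives one reference symbol for each accepting state allowed as its target.

Views are then trees over $D$. Conversely, every graph node of accepting sort represents a view: create one document for that node and one for each reference target. Graphs may also share subtrees inside a document, as in [Marušić & Worrell, 2015]. Ordinary infinite binary trees are covered by inserting a reference on every edge.

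A *context* is a tree with exactly one hole $\square$. We write $c[t]$ for substitution and $cc'$ for composition. For trees of the same sort, let

$$t\equiv t' \iff Q(c[t])=Q(c[t'])\text{ for every context }c.$$

The *index* $n$ of $Q$ is the number of classes of $\equiv$. This equivalence is a congruence, so each context induces a map on classes. A regular query has finite index, since trees of one sort that are accepted from the same states of a parity tree automaton are equivalent. Without references, $n$ is the number of states of the minimal complete deterministic automaton that recognizes $Q$ and records sorts.

Throughout, $Q$ has finite index $n$. We use the following elementary fact.

**(F)** If $y$ maps a set of at most $n$ elements to itself and $N\ge n$, then $y^{N+n!}=y^N$, and $y^N$ identifies the same pairs as $y^n$.

## 2. Tree Automata with Preferences

An *automaton* $B$ has finitely many sorted states, a set of final states, and a total transition function $f_B$ for each symbol $f$. A *run* on a tree or graph labels every node by a state, so that a node with symbol $f$ carries $f_B$ of the labels of its children. No condition is imposed on infinite branches.

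The classes of $\equiv$ form an automaton $A_Q$, whose final states are the classes contained in $Q$. Labelling each node by the class of its subtree gives the *true run*.

**Example.** Take constants $0,1$ and one reference $r$. The queries $\{r^k(1):k\ge0\}$ and $\{r^k(1):k\ge0\}\cup\{r^\omega\}$ have the same two-state automaton. It has two runs on $r^\omega$, and the queries disagree on which one is true.

To choose among runs, we keep a set $V(v)$ of candidate states at each node. The assignment $V$ is *reduced* if, at every node $v$ with symbol $f$, each state of $V(v)$ equals $f_B(a_1,\dots,a_k)$ for some candidates $a_i$ of the children. *Reducing* $V$ means replacing it by its largest reduced subassignment. Two properties are immediate:

- Reduction preserves every run contained in $V$.
- If $V$ is reduced, each $a\in V(v)$ extends, by top-down choices, to a run within $V$ on the subtree at $v$.

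**Definition.** An *instruction* $a\succ b$ consists of two distinct states of the same sort. A *preference automaton* $(B,L)$ is an automaton with a repetition-free list $L$ of instructions that contains at least one orientation of every such pair. It processes a tree as follows.

1. Let $V(v)$ be all states of the sort of $v$, and reduce.
2. For each $a\succ b$ in $L$, in order, delete $b$ from all sets that contain $a$, and then reduce.
3. Accept if a final state remains at the root.

After $a\succ b$ has been executed, no set contains both $a$ and $b$. Hence at most one candidate remains at each node.

**Proposition 1.** A preference automaton with $k$ states defines a regular query. It can be evaluated at all nodes of a graph $G$ in time $O(k^2|G|)$.

*Proof.* A state survives reduction exactly when it is the root label of a run within $V$ on the subtree. Thus each of the finitely many successive assignments is MSO-definable.

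Reduction amounts to repeatedly deleting states that no tuple of candidates supports. These deletions and the instructions commute with unfolding, so they can be performed on $G$. Keep a count of supporting tuples for each node and state. A node has at most $k^2$ tuples, and each is discarded at most once during the whole computation. Each of the fewer than $k^2$ instructions needs one further scan of $G$. ∎

## 3. Schema-Guided Pruning

**Definition.** The *pruning* $\mathcal P_d(t)$ replaces by its sort every maximal subtree of $t$ that has $d$ references strictly above it. A tree $t'$ *completes* it if $\mathcal P_d(t')=\mathcal P_d(t)$. A context $c$ *completes* it if at least $d$ references lie above its hole and $\mathcal P_d(c)=\mathcal P_d(t)$.

Prunings are finite, by König's lemma. If $t'$ completes $\mathcal P_d(t)$, then $c[t']$ completes $\mathcal P_d(c[t])$.

On a graph, polynomial depth already determines which classes remain possible at all depths.

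**Lemma 2.** Let $w$ be a node of a graph with $M$ nodes, and let $d\ge nM$. For every $d'$, each completion of $\mathcal P_d(t_w)$ is equivalent to a completion of $\mathcal P_{d'}(t_w)$.

*Proof.* Let $K_d(w)$ be the set of classes of completions of $\mathcal P_d(t_w)$. These sets decrease with $d$. The pruning $\mathcal P_{d+1}(t_w)$ is obtained from $\mathcal P_1(t_w)$ by placing $\mathcal P_d(t_u)$ at each cut node $u$. Hence the vector $K_{d+1}$ is a function of the vector $K_d$, and this function does not depend on $d$. The total size of the sets is at most $nM$, so the sequence is constant from step $nM$ on. ∎

**Definition.** A context $g$ *approaches* a tree $t$ if, for every $d$, some context that completes $\mathcal P_d(t)$ induces the same map on classes as $g$.

Informally, $g$ behaves like contexts that agree with $t$ to any required depth.

**Lemma 3.** If $g$ approaches $t$, then $cgc'$ approaches $c[t]$, for all contexts $c,c'$ of suitable sorts.

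*Proof.* If $g'$ completes $\mathcal P_d(t)$ and induces the map of $g$, then $cg'c'$ completes $\mathcal P_d(c[t])$ and induces the map of $cgc'$. ∎

## 4. Eventually Stable Queries

### Insights

Stability in [Champavère, 2010] requires all completions of a pruned example to receive the same answer. For the border query, a positive answer has such a pruning. A negative answer on a cycle has none, since a completion can add a population entry beyond any cut. Nevertheless, the guess "no population entry has been reached yet" is eventually right on every tree.

**Definition.** A query $Q$ is *eventually stable* if there is a function $\theta$ from prunings to $\{0,1\}$ such that, for every tree $t$,

$$\theta(\mathcal P_d(t))=Q(t)\quad\text{for all sufficiently large }d.$$

The function $\theta$ need not be computable, and the required depth may depend on $t$. The learner will be given neither.

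Take the sets of completions as a basis for a topology. Eventual stability then says that $Q$ and its complement are countable unions of closed sets, that is, $Q\in\Delta^0_2$. In one direction, the trees on which the guess equals a given bit from depth $d$ on form a closed set. In the other, enumerate the closed sets of both unions, and guess according to the first one that contains a completion.

**Proposition 4.** The following queries are eventually stable:

1. queries in which every selected tree has a pruning all of whose completions are selected;
2. Boolean combinations of eventually stable queries;
3. queries whose answer is determined by $\mathcal P_1(t)$ and by the answers of finitely many eventually stable queries on the subtrees cut off by $\mathcal P_1$.

*Proof.* For (1), guess 1 exactly when all completions are selected. For (2) and (3), combine finitely many guesses, each of which is eventually right. ∎

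Case (1) contains every query that is stable in the original sense under a strategy returning finite prunings. It also contains monadic Datalog on trees [Gottlob & Koch, 2004] extended by rules $P(x)\leftarrow \mathit{ref}(x,y),P'(y)$, since a derivation follows only finitely many references. Case (3) allows such queries to be used, positively or negatively, as tests on references inside any MSO condition on a document.

### Choosing the True Run

For the rest of this section, $Q$ is eventually stable.

**Lemma 5.** Let $X_0,X_1$ be nonempty sets of trees, each contained in one class. Suppose that every pruning of a tree in $X_i$ has a completion in $X_{1-i}$. Then the two classes are equal.

*Proof.* The classes have the same sort. Suppose that a context $c$ separates them. The sets $c[X_i]$ also satisfy the hypothesis, so we may assume that $Q$ takes opposite values on $X_0$ and $X_1$.

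Start with $t_0\in X_0$. Given $t_j$, choose $d_j$ larger than all earlier depths such that $\theta(\mathcal P_{d_j}(t_j))=Q(t_j)$. Let $t_{j+1}$ be a completion of this pruning in the other set.

These prunings converge to a term $t$ with $\mathcal P_{d_j}(t)=\mathcal P_{d_j}(t_j)$ for all $j$. They are finite, so every infinite branch of $t$ contains infinitely many references, and $t$ is a tree. The guesses on $t$ alternate forever, a contradiction. ∎

**Theorem 6.** Every eventually stable query $Q$ of finite index is defined by a preference automaton $(A_Q,L)$. On every tree, the candidates that remain are exactly the true run. In particular, $Q$ is regular.

*Proof.* Let $R$ be a symmetric set of pairs of distinct classes of the same sort. An *$R$-witness for $(b,a)$* is a tree, with true run $\tau$ and a second run $\rho$, such that:

- the root has $(\tau,\rho)=(b,a)$;
- at every node, $\tau$ and $\rho$ agree or form a pair in $R$.

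We claim that if $R$ is nonempty, some pair in $R$ has no $R$-witness. Suppose that all pairs have one, and fix $(b,a)\in R$. Let $X_0$ and $X_1$ be the sets of trees underlying witnesses for $(b,a)$ and $(a,b)$ respectively.

Take a witness for $(b,a)$ and a pruning of it. At each cut node $v$ with $\tau(v)\ne\rho(v)$, substitute a witness for $(\rho(v),\tau(v))$. Keep the other cut subtrees. Every cut node $v$ now has class $\rho(v)$, so the new true run equals $\rho$ on the finite preserved part.

Define a second run on the new tree by using $\tau$ on the preserved part, the second runs of the substituted witnesses, and the true runs of the other cut subtrees. This makes it an $R$-witness for $(a,b)$. The same construction works in the other direction. Lemma 5 gives $a=b$, a contradiction that proves the claim.

Now start with $R$ containing all pairs of distinct classes of the same sort. While $R$ is nonempty, choose $(b,a)\in R$ without an $R$-witness, append $a\succ b$ to $L$, and remove both $(a,b)$ and $(b,a)$ from $R$.

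We show that the true run is never deleted. Reduction preserves it. Just before $a\succ b$ is executed, any two distinct candidates at a node form a pair of the set $R$ from which this instruction was chosen. Suppose that $a\succ b$ is the first instruction to delete a true label, at a node $v$. Then $a\in V(v)$ extends to a run within $V$ on the subtree at $v$. Together with the true run, this is an $R$-witness for $(b,a)$, which does not exist.

At most one candidate remains at each node, so it is the true label. Regularity follows from Proposition 1. ∎

### Merging

The learner relies on a second consequence of Lemma 5.

**Lemma 7.** Let $\gamma$ be a context whose hole and root have the same sort. If $\gamma$ approaches both $t_0$ and $t_1$, then $\gamma^N[t_0]\equiv\gamma^N[t_1]$ for all $N\ge n$.

*Proof.* Put $e=\gamma^{n!}$ and $u_i=e[t_i]$. By (F), $e$ induces an idempotent map. By Lemma 3, $ee$ approaches $u_0$ and $u_1$. So does $e$, which induces the same map.

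Let $X_i$ consist of the trees $c[u_i]$ where $c$ induces the same map as $e$. These trees are all equivalent to $u_i$. Given $c[u_i]\in X_i$ and $d$, choose $e'$ that completes $\mathcal P_d(u_i)$ and induces the map of $e$. Then $ce'[u_{1-i}]$ lies in $X_{1-i}$ and completes $\mathcal P_d(c[u_i])$. Lemma 5 gives $u_0\equiv u_1$, and (F) gives the statement. ∎

## 5. Learnability Results

The learner knows $D$ but not $n$. A *membership question* presents a graph with a node $v$ and asks for $Q(t_v)$. An *equivalence question* presents a preference automaton. The reply either confirms that it agrees with $Q$ on all graphs, or gives a graph and a node where it does not.

### Tests and Representatives

The learner maintains a set $E$ of contexts, called *tests*, which initially holds the trivial context of each sort. The *row* of a tree $t$ consists of its sort and the values $Q(c[t])$ for all applicable $c\in E$.

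It also maintains a set $S$ of *representatives* with pairwise distinct rows. Equivalent trees have equal rows, so $|S|\le n$. All tests and representatives are stored with sharing.

To *close* $S$, repeatedly add any tree $f(r_1,\dots,r_k)$, with $r_i\in S$, whose row is new. A closed set defines an automaton $B$. Its states are $S$, its final states are $S\cap Q$, and $f_B(r_1,\dots,r_k)$ is the representative with the row of $f(r_1,\dots,r_k)$.

To *inspect* a graph, compute the row of $t_v$ for every node $v$. There are three outcomes.

1. Some row is new. Add the corresponding tree to $S$.
2. Every $t_v$ has the row of a representative $\lambda(v)$, but $\lambda$ is not a run. At a faulty binary node, some test $c$ separates its tree $f(t_1,t_2)$ from $f(r_1,r_2)$, where $r_i$ represents $t_i$. Then $c[f(\square,t_2)]$ separates $t_1$ from $r_1$, or $c[f(r_1,\square)]$ separates $t_2$ from $r_2$. Add this test to $E$ and this $t_i$ to $S$. A unary node is treated likewise, and a leaf cannot be faulty.
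3. The labelling $\lambda$ is a run. We say that the graph *passes*, and call $\lambda$ its *observed run*.

Thus $S$ grows whenever a graph does not pass.

### Learning Algorithm

Each instruction has a level, which is raised when the instruction causes an error. The records and the procedure `refute` are defined in the proof.

```
Learn_D
// parameter: a schema D
// input: answers to questions about Q
// output: a preference automaton for Q

S ← ∅;  E ← trivial contexts
loop                                            // one phase
  close S and build B
  give level 0 to every instruction a ≻ b
  repeat
    L ← all instructions, by nondecreasing level
    if (B, L) is confirmed then return (B, L)
    inspect the counterexample
    if it passes then
      I ← first instruction that deletes an observed label
      replace the record of I;  level(I) ← level(I) + 1
      if an empty level j lies below a nonempty level then
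        W ← union of the records of all instructions above j
        for N = 1, 2, ... until S grows
          inspect refute(W, N)
  until S has grown
```

### Main Result

**Theorem 8.** Let $Q$ be an eventually stable regular query of index $n$ over a schema $D$. Then `Learn_D` returns a preference automaton with at most $n$ states that defines $Q$. Moreover:

1. it asks $O(n^5)$ equivalence questions;
2. it runs in time polynomial in $n$, $|D|$ and the size $m$ of the largest counterexample;
3. every membership question is a finite term over subtrees of counterexamples, so the learner never creates a new cycle.

### Proof

We first show how conflicting evidence reveals a new state. A *trap* is a graph $W$ that passes inspection with observed run $\lambda$, together with a second run $\rho\ne\lambda$ of $B$, such that the set of pairs

$$\pi(w)=(\lambda(w),\rho(w)),\qquad w\in W,$$

is symmetric.

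**Lemma 9.** Given a trap $W$ and an integer $N$, one can construct a graph `refute(W,N)` that does not pass inspection if $N\ge n$. It consists of an acyclic part on top of $W$ and the representatives. This part is built in time polynomial in $|D|$, $|S|$, $|W|$ and $N$.

*Proof.* We build two trees that $B$ predicts to be different, but that are equivalent by Lemma 7.

**Step 1: a quotient of $B$.** Start with the equality congruence on $B$. Enlarge it by one generating pair at a time, as long as the result still leaves $\lambda(w)$ and $\rho(w)$ inequivalent for some $w$. Let $\bar B$ be the quotient when no further enlargement is possible. From now on, $\lambda$, $\rho$ and $\pi$ are read in $\bar B$. The set of pairs $\pi(w)$ is still symmetric.

A finite term over nodes of $W$ and representatives has a *predicted value* in $\bar B$. It is obtained by evaluating the term, using $\lambda$ on $W$ and its own state on each representative. A context built from such terms has a *predicted map*. If a graph built in this way passes inspection, its observed run, read in $\bar B$, gives the predicted values on the acyclic part. In this proof, applying a context to a state means applying its predicted map.

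A *basic context* is a composition of contexts $f(\square)$, $f(\square,r)$ and $f(r,\square)$ with $r\in S$. Every predicted map is the map of a basic context. We have the following property.

> **(A)** Let $p\ne q$ be states of $\bar B$ of the same sort. If a map $\varphi$ separates some pair $\pi(w)$, then $\varphi z$ separates $p$ and $q$ for some basic context $z$.

Indeed, by the choice of $\bar B$, the congruence generated by $(p,q)$ contains $\pi(w)$. This congruence is the equivalence closure of the pairs $(z(p),z(q))$, so $\varphi$ separates one of them. Breadth-first search on pairs finds such a $z$ of length at most $|S|^2$.

**Step 2: contexts that approach a node.** Put $d=N|W|$. For $w\in W$, obtain $t_w^*$ from $\mathcal P_d(t_w)$ by placing at each cut node $u$ a representative of the state $\rho(u)$. Since $\rho$ is a run, $t_w^*$ has predicted value $\rho(w)$. With sharing, all these trees together need $O(d|W|)$ new nodes.

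Associate a context with each edge of $W$. If $w$ has symbol $f$ and children $w_1,w_2$, its two edges receive

$$f(\square,t_{w_2})\qquad\text{and}\qquad f(t_{w_1}^*,\square).$$

The edge of a unary node receives $f(\square)$. We claim:

> **(B)** If a map $\varphi$ separates $\pi(w)$, one can compute a context $g$ and a node $w'$ such that $\varphi g$ separates $\pi(w')$. If $N\ge n$, then $g$ approaches $t_w$.

The node $w$ is not a leaf, because runs agree on leaves. If it is binary, $\varphi$ separates two consecutive states among

$$f_{\bar B}(\lambda(w_1),\lambda(w_2)),\quad f_{\bar B}(\rho(w_1),\lambda(w_2)),\quad f_{\bar B}(\rho(w_1),\rho(w_2)).$$

So, for some edge context $e$ of $w$, the map $\varphi e$ separates the pair of the corresponding child. This also holds if $w$ is unary.

Repeat this step $\ell=|W||S|^2$ times. We obtain a path $w=v_0,\dots,v_\ell$ with edge contexts $e_1,\dots,e_\ell$ such that $\varphi e_1\cdots e_\ell$ separates $\pi(v_\ell)$. Let $\pi_i$ be the image of the pair $\pi(v_\ell)$ under $e_{i+1}\cdots e_\ell$. By the pigeonhole principle, there are $i<j$ with $v_i=v_j$ and $\pi_i=\pi_j$. Put

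$$x=e_1\cdots e_i,\qquad y=e_{i+1}\cdots e_j,\qquad g=x\,y^N\,e_{j+1}\cdots e_\ell,\qquad w'=v_\ell .$$

Since $y$ fixes $\pi_j$, the map $\varphi g$ separates $\pi(w')$.

Now let $N\ge n$ and fix a depth $d'$. We modify $g$ in two ways that preserve its map on the classes of $\equiv$. By (F), we may replace $y^N$ by $y^{N+d'n!}$. By Lemma 2, we may replace each side tree $t_u^*$ by an equivalent completion of $\mathcal P_{d'}(t_u)$.

The path to the hole still follows a path of $W$ from $w$. It contains at least $d'$ references, because $y$ follows a cycle. Every side tree completes $\mathcal P_{d'}$ of the corresponding subtree of $t_w$. The modified context therefore completes $\mathcal P_{d'}(t_w)$, which proves (B).

**Step 3: a context with a minimal image.** Fix $w$ with $\lambda(w)\ne\rho(w)$, and start with $h=\square$ at the sort of $w$. Let $U$ be the image of the predicted map of $h$, and let $(p,q)$ be the image of $\pi(w)$.

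While some basic context $z$ separates $p$ and $q$ but is not injective on $U$, replace $h$ by $zh$ and update $U,p,q$. Breadth-first search on quadruples of states decides whether such a $z$ exists, and finds one of length at most $|S|^4$. Each replacement shrinks $U$. After at most $|S|$ replacements, $p\ne q$ and:

> **(C)** Every predicted map that separates $p$ and $q$ is injective on $U$.

**Step 4: the two trees.** Apply (B) to $h$ and $w$, obtaining $g_1$ and $w'$. Since $hg_1$ separates $\pi(w')$, one component of this pair is mapped to a state other than $p=h(\lambda(w))$. By the symmetry of the trap, there is a node $u$, whose pair is $\pi(w')$ or its reverse, such that

$$hg_1(\lambda(u))\ne p.$$

The map $hg_1$ separates $\pi(u)$. Applying (B) to $hg_1$ and $u$ gives $g_2$ such that $hg_1g_2$ separates the pair of some node. By (A), there is a basic context $z$ such that

$$\gamma=hg_1g_2z$$

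separates $p$ and $q$. The predicted map of $\gamma$ has its image in $U$, and by (C) it is injective on $U$. Hence it permutes $U$.

Put $t_0=h[t_w]$ and $t_1=hg_1[t_u]$. Their predicted values are distinct elements of $U$. So $\gamma^N[t_0]$ and $\gamma^N[t_1]$ also have distinct predicted values. Let `refute(W,N)` be the graph containing these two trees. Every step of its construction takes polynomial time.

Suppose that $N\ge n$. By (B) and Lemma 3, $\gamma$ approaches both $t_0$ and $t_1$. By Lemma 7, $\gamma^N[t_0]\equiv\gamma^N[t_1]$, so the two trees have the same row. If the graph passed inspection, they would have the same observed label and hence the same predicted value. Thus it does not pass. ∎

*Proof of Theorem 8.* Fix a phase, and with it the automaton $B$.

**Records.** Suppose that a counterexample passes, with observed run $\lambda$. The trivial tests ensure that $\lambda(v)$ is final exactly when $t_v\in Q$. Since the hypothesis is wrong, its evaluation deletes some observed label. Reduction preserves runs, so the first such deletion is made by an instruction $a\succ b$, at a node $v$.

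Let $V$ be the assignment just before this instruction. It is reduced and contains $\lambda$. The *record* of $a\succ b$ is the graph whose nodes are the pairs $(u,c)$ with $c\in V(u)$. The node $(u,c)$ has the symbol of $u$, and its children $(u_i,c_i)$ are given by a tuple of candidates supporting $c$.

Thus $(u,c)$ unfolds to $t_u$, and the record passes inspection with observed run $(u,c)\mapsto\lambda(u)$. It also has the run $\rho(u,c)=c$. It has at most $mn$ nodes, and:

- (i) the node $(v,a)$ carries the pair $(b,a)$;
- (ii) if a node carries a pair $(c,c')$ with $c\ne c'$, then both $c\succ c'$ and $c'\succ c$ had level at least that of $a\succ b$ when the record was made.

For (ii), the states $c$ and $c'$ were still candidates at the same node. So neither instruction precedes $a\succ b$ in $L$.

**An empty level gives a trap.** Suppose that level $j$ is empty and some higher level is not. An instruction above level $j$ received its latest record when its level was at least $j$. By (ii), both orientations of any unequal pair in that record then had level at least $j$. Levels never decrease and level $j$ is now empty, so both orientations now lie above $j$.

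Their records therefore belong to $W$. By (i), the reversed pair also occurs in $W$, and $\rho\ne\lambda$. So $W$ is a trap, with at most $mn^3$ nodes. By Lemma 9, $S$ grows for some $N\le n$, and the phase ends.

**Complexity.** There are $K<n^2$ instructions. As long as no empty level lies below a nonempty one, all levels are less than $K$. Each counterexample either ends the phase or raises a level, so a phase has at most $K^2+1$ equivalence questions. Every phase but the last enlarges $S$, so there are at most $n+1$ phases. This proves (1).

Records are built from counterexamples and state names only. A refutation adds polynomially many nodes in $n$, $m$ and $|D|$, and points to existing representatives without copying them. A new test extends an old one by one step. The shared store thus has polynomial size, so all closures and inspections take polynomial time. With Proposition 1, this proves (2).

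Every node of a record unfolds to a subtree of a counterexample, and all other constructions add acyclic nodes. This proves (3).

Finally, the returned automaton agrees with $Q$ on all graphs. Both define regular sets, and every nonempty regular set of trees contains the unfolding of a finite graph [Rabin, 1972]. Applied to their symmetric difference, this shows that they agree on all trees. ∎

### Learning from Random Examples

**Corollary 10.** Eventually stable regular queries are PAC-learnable with membership questions, under any distribution on pointed graphs of size at most $m$. For error $\varepsilon$ and failure probability $\delta$, the time is polynomial in $n$, $|D|$, $m$, $1/\varepsilon$ and $\log(1/\delta)$.

*Proof.* As in [Angluin, 1987], replace the $i$th equivalence question by $\lceil\varepsilon^{-1}\ln(2^i/\delta)\rceil$ random examples. A hypothesis with error above $\varepsilon$ survives them with probability at most $\delta/2^i$. Proposition 1 evaluates it in polynomial time. ∎

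### Limits

**Proposition 11.** There is a fixed schema on which learning regular $\Sigma^0_2$ queries of index at most 2 requires $2^m/m$ questions, even if all counterexamples have $m$ nodes and hypotheses are unrestricted. The same holds for $\Pi^0_2$.

*Proof.* Take one sort and two references, so that trees are infinite binary words. There are at least $2^m/m$ rotation classes of words of length $m$. For a set $Z$ of such classes, let $Q_Z$ consist of the words $ux^\omega$, where $u$ is arbitrary and the class of $x$ belongs to $Z$.

This query is regular. It is countable, hence in $\Sigma^0_2$. Membership in it does not depend on finite prefixes, so its index is at most 2.

An adversary decides $Z$ one class at a time. A membership question concerns at most one class. For an equivalence question, the adversary picks $x$ in an undecided class, decides that class against the hypothesis on $x^\omega$, and returns the $m$-node cycle. Every question settles at most one class, which gives the bound. For $\Pi^0_2$, take complements. ∎

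These infinitely many queries cannot all be defined by two-state preference automata. So Theorem 6 also fails for both classes.

## Summary

When references form cycles, the Myhill–Nerode automaton of a query no longer determines it. For every query whose answers stabilize under deep pruning, the missing information is a short list of preferences. States and preferences can be learned together in polynomial time, because a persistent conflict between preferences yields an explicit test for a new state.

## Perspectives

- **Passive learning.** Our algorithm uses membership questions, unlike that of Champavère [2010]. We have not shown that characteristic samples of polynomial size exist.
- **Other joins.** Backward references and general comparisons of text values lie outside the model.
- **Unstable queries.** By Proposition 11, a learner for all regular queries on infinite trees needs a size measure other than the index.
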